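# SHARP ACCURACY LIMITS FOR PRIMAL SUBSPACE CORRECTION IN TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace correction for total variation minimization may stagnate away from the minimizer. The smallest worst-case stagnation error attainable by subspaces fixed in advance is determined up to constants. The setting is isotropic $L^1$-$L^2$-TV denoising with quadratic weight $\alpha_2>0$ and unrestricted data, on a sufficiently large cubic grid of $N$ unit pixels in dimension $d\ge2$. The subspaces are arbitrary, of dimension at most $k\le\theta N$, where $\theta<1$ is fixed. For direct splittings the optimal root mean square error is of order $\alpha_2^{-1}k^{-1/(2d)}$. If the dimensions may add up to $RN$, with $2\le R\le2^N$, it is of order $\alpha_2^{-1}(k+\Lambda)^{-1/d}$, where $\Lambda^\Lambda=R$. Non-overlapping boxes attain the first order, and overlapping boxes attain the second whenever $\Lambda\le k$. In these ranges neither wavelets nor coarse spaces improve the worst-case order.

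**Key words.** subspace correction, domain decomposition, total variation minimization, combined $L^1/L^2$ data-fidelity, lower bounds

**AMS subject classifications.** 49M27, 65K10, 65N55, 68U10, 90C25

## 1. Introduction.

A subspace correction method replaces a large minimization problem by a sequence of smaller ones. For a smooth, strongly convex energy in finite dimensions, any spanning family of subspaces leads to the minimizer, and the choice of the family only affects the speed. For energies containing the total variation (TV) [18], a point can be optimal along every subspace without being a minimizer. The choice of the family then decides which accuracy can be reached at all.

Primal methods for TV minimization have been based on non-overlapping subdomains [10], overlapping subdomains [9], wavelet spaces [8], and multilevel hierarchies [5]. Hintermüller and Langer [11] treated general splittings for a model with a combined $L^1/L^2$ data-fidelity. They bounded the distance between a limit point and the minimizer by the norm of a Lagrange multiplier of the subspace constraints. In their experiments this multiplier was usually small. Where it did not tend to zero, it decreased with increasing image resolution, an effect which they left for further study. Their estimate is a posteriori, and so does not tell how small the error can be made by a good choice of subspaces.

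For particular splittings, counterexamples to global convergence are given in [8, 13, 15]. Later work obtained convergent methods by decomposing the dual problem, or by exchanging dual information between subdomains [6, 12, 14, 15, 16]. Recently Park [17] derived a variational identity for the contraction factor of successive subspace correction for composite problems. When stagnation occurs this factor equals one, regardless of the size of the error. For integer-valued TV problems, patchwise and global stationarity are equivalent on overlapping covers [1], but for a notion of stationarity weaker than minimality. We know of no earlier lower bound on the stagnation error which holds for arbitrary subspaces.

In the present paper we prove such bounds, together with matching constructions, for the denoising case of the model in [11]. The subspaces may be non-local, non-orthogonal and ill-conditioned. Only their individual and total dimensions are restricted. The results concern the worst case over the data, and do not apply to dual methods or to subspaces constructed from the data.

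The rest of the paper is organized as follows. Section 2 states the problem and the results, and Section 3 collects notation and elementary facts. The lower bounds for direct and redundant splittings are proved in Sections 4 and 5. In Section 6 we attain them by domain decomposition and return to the resolution effect observed in [11].

## 2. Problem Statement.

Let $d\ge2$, $\Omega=\{0,\dots,n-1\}^d$, $N=n^d$ and $\mathcal H=\mathbb R^\Omega$. We set $\partial_jv(x)=v(x+e_j)-v(x)$ if $x+e_j\in\Omega$, and $\partial_jv(x)=0$ otherwise. With $\nabla=(\partial_1,\dots,\partial_d)$ and the Euclidean norm $|\cdot|$, let $\mathrm{TV}(v)=\sum_{x\in\Omega}|\nabla v(x)|$. The norms $\|\cdot\|_p$ and the scalar product on $\mathcal H$ are unweighted.

For $\alpha_1\ge0$, $\alpha_2>0$ and data $g_1,g_2\in\mathcal H$, we denote by $u^*$ the unique minimizer of
$$
J(u)=\alpha_1\|u-g_1\|_1+\alpha_2\|u-g_2\|_2^2+\mathrm{TV}(u). \tag{2.1}
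$$
This is the discrete functional of [11] with identity operators and unit step size. A step size $h$ amounts to replacing $\alpha_i$ by $h\alpha_i$. For $\alpha_1=0$ it is the model of [18].

### 2.1. Subspace Correction Approach.

A family $\mathcal V=(V_1,\dots,V_m)$ of non-zero subspaces is called a *$(k,R)$-splitting* if
$$
\mathcal H=V_1+\dots+V_m,\qquad \max_i\dim V_i\le k,\qquad \sum_i\dim V_i\le RN .
$$
The $(k,1)$-splittings are direct sums. The correction of $u$ in $V_i$ is $s_i=\arg\min_{v\in V_i}J(u+v)$. The sequential method applies these corrections in turn, and the parallel method adds their average. We call $u$ a *fixed point* if
$$
J(u)\le J(u+v)\qquad\text{for all } v\in V_1\cup\dots\cup V_m .
$$
Since $J(u)-J(u+s_i)\ge\alpha_2\|s_i\|_2^2$, the corrections tend to zero in both methods, so every accumulation point is a fixed point. At a fixed point all corrections vanish, whatever ordering, selection rule or relaxation is used. We therefore study
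$$
\operatorname{err}(\mathcal V)=\sup\bigl\{N^{-1/2}\|u-u^*\|_2:\ g_1,g_2\in\mathcal H,\ u\text{ a fixed point}\bigr\}
$$
and its infimum $\mathcal E(k,R)$ over all $(k,R)$-splittings.

### 2.2. Main Results.

Fix $\theta\in(0,1)$. Throughout, $c$, $C$ and $n_0$ denote positive constants depending only on $d$, $\theta$ and $\alpha_1$, and $a\asymp b$ means $cb\le a\le Cb$. Let $\Lambda=\Lambda(R)\ge1$ solve $\Lambda^\Lambda=R$, so that $\Lambda\sim\log R/\log\log R$ as $R\to\infty$.

**THEOREM 2.1.** *Let $n\ge n_0$ and $1\le k\le\theta N$. Then*

*(i) $\mathcal E(k,1)\asymp\alpha_2^{-1}k^{-1/(2d)}$;*

*(ii) $\mathcal E(k,R)\asymp\alpha_2^{-1}(k+\Lambda)^{-1/d}$ for $2\le R\le2^N$.*

*Both lower bounds remain valid if only the fixed point $u=0$ is admitted.*

Thus a factor of two in the total dimension doubles the exponent, whereas further redundancy does not change the order as long as $R\le k^k$. The stagnation occurs already at the customary initial guess $u^{(0)}=0$.

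The data in Theorem 2.1 are unrestricted, and $g_1$ may differ from $g_2$. For $\alpha_1<1$, a range which contains the weights used for simultaneous Gaussian and impulse noise in [11], the second lower bound holds in a stronger form.

**THEOREM 2.2.** *Let $0\le\alpha_1<1$, $n\ge n_0$, $1\le k\le\theta N$ and $2\le R\le2^N$. For every $(k,R)$-splitting there is a single datum $g=g_1=g_2$ with $\|g\|_\infty\le d/\alpha_2$ such that $0$ is a fixed point and*
$$
N^{-1}\|u^*\|_1\ge c\,\alpha_2^{-1}(k+\Lambda)^{-1/d}.
$$

If $\alpha_2\ge2d$, adding $1/2$ gives an image with values in $[0,1]$ for which the method stagnates at the constant $1/2$.

## 3. Notations and Basic Facts.

For $Y\subset\Omega$ we write $1_Y$ for the characteristic function, $\mathbb R^Y$ for the functions supported in $Y$, and
$$
\|v\|_Y=\sum_{x\in Y}|\nabla v(x)| .
$$
We abbreviate $1_{\{x\}}$ by $1_x$. The adjoint of the gradient is
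$$
\nabla^*p(x)=\sum_j\bigl(p_j(x-e_j)-p_j(x)\bigr),
$$
where $p_j(y)$ is read as zero unless $y,y+e_j\in\Omega$. If $|p|\le1$ pointwise, then $|\nabla^*p|\le d+\sqrt d$.

The subdifferential $\partial J(u)$ consists of the functions
$$
\alpha_1\psi+2\alpha_2(u-g_2)+\nabla^*p,\qquad \psi(x)\in\partial|\cdot|\bigl(u(x)-g_1(x)\bigr),\quad p(x)\in\partial|\cdot|\bigl(\nabla u(x)\bigr). \tag{3.1}
$$
By strong monotonicity,
$$
2\alpha_2\|u-u^*\|_2\le\|\zeta\|_2\qquad\text{for all }\zeta\in\partial J(u), \tag{3.2}
$$
which is the mechanism behind [11, Theorem 4.10]. Every $q\in\partial\mathrm{TV}(u)$ satisfies $\langle q,v\rangle\le \mathrm{TV}(v)$ for all $v$, with equality for $v=u$.

**LEMMA 3.1.** *Suppose that $f\in\mathcal H$ satisfies*
$$
\langle f,v\rangle\le \mathrm{TV}(v)\qquad\text{for all }v\in V_1\cup\dots\cup V_m. \tag{3.3}
$$
*Then there are data for which $0$ is a fixed point and $2\alpha_2\langle u^*,w\rangle\ge\langle f,w\rangle-\mathrm{TV}(w)$ for all $w\in\mathcal H$.*

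*Proof.* Let $u^*$ minimize $J_f(u)=\alpha_2\|u\|_2^2-\langle f,u\rangle+\mathrm{TV}(u)$. By (3.3), $0$ is a fixed point for $J_f$. The inequality follows from $f-2\alpha_2u^*\in\partial\mathrm{TV}(u^*)$.

Take a constant $g_1>\|u^*\|_\infty$ and $g_2=(f-\alpha_1)/(2\alpha_2)$. Then $J-J_f$ is constant on the open set $\{u<g_1\}$, which contains $0$ and $u^*$. By convexity, $0$ is a fixed point for $J$ and $u^*$ minimizes $J$. ∎

We use two standard facts about a space of finite dimension $j\ge1$.

**(F1)** For $0<\eta\le1$, every subset of the unit ball of a seminorm contains an $\eta$-net of at most $(3/\eta)^j$ points. This follows by comparing volumes.

**(F2)** If the space consists of finite sequences, or of sequences tending to zero, it contains a vector of supremum norm one with at least $j$ coordinates of modulus one. This observation is usually attributed to V. Milman. Any extreme point of the unit ball has the property, since otherwise it could be perturbed in both directions by a non-zero vector vanishing at its coordinates of modulus one.

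The next lemma is a discrete estimate of Bernstein widths, of the type proved in [3]. We derive it from [7] in the Appendix.

**LEMMA 3.2.** *If $W\subset\mathcal H$ is a subspace on which $\mathrm{TV}(v)\le B\|v\|_2$, then $\dim W\le CB^2+n^{d-2}$.*

## 4. The Lower Bound for Direct Splittings.

We show that an accurate direct splitting must resemble a non-overlapping domain decomposition with short interfaces. The isoperimetric inequality then limits its accuracy.

Let $\mathcal H=V_1\oplus\dots\oplus V_m$, with associated projections $P_i$. Let $\beta$ be the supremum of $2\alpha_2\|u^*\|_2$ over all data for which $0$ is a fixed point. We may assume $\beta<\infty$, and we put $\Gamma=\beta^2+n^{d-2}$.

**LEMMA 4.1.** *For all $w\in\mathcal H$,*
$$
\sum_i\mathrm{TV}(P_iw)\le \mathrm{TV}(w)+\beta\|w\|_2. \tag{4.1}
$$
*In particular, if $\nabla w=0$ on $Y$, then*
$$
\sum_i\|P_iw\|_Y\le\beta\|w\|_2. \tag{4.2}
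$$

*Proof.* Choose $q_i\in\partial\mathrm{TV}(P_iw)$ and set $f=\sum_iP_i^*q_i$. For $v\in V_i$ we have $\langle f,v\rangle=\langle q_i,v\rangle\le\mathrm{TV}(v)$. Since $\langle f,w\rangle=\sum_i\mathrm{TV}(P_iw)$, Lemma 3.1 gives (4.1). Then (4.2) follows because $\sum_i|\nabla P_iw|\ge|\nabla w|$ at every pixel. ∎

### 4.1. Approximation by Multiplication Operators.

Let $\Omega^\circ=\{2,\dots,n-3\}^d$. A subset of $\Omega^\circ$ is called *separated* if it lies in one residue class modulo $5\mathbb Z^d$. Functions supported in a separated set satisfy
$$
\mathrm{TV}(v)=(d+\sqrt d)\|v\|_1. \tag{4.3}
$$
For $x,y\in\Omega^\circ$ define
$$
m^i_{xy}=-\partial_1(P_i1_y)(x),\qquad\lambda_i(x)=m^i_{xx}.
$$
Note that $\sum_i\lambda_i=1$ on $\Omega^\circ$.

**PROPOSITION 4.2.** *For all $w\in\mathbb R^{\Omega^\circ}$,*
$$
\sum_i\mathrm{TV}(P_iw-\lambda_iw)\le C\beta\|w\|_2. \tag{4.4}
$$

*Proof.* By splitting $w$ into $5^d$ parts, we may assume that it is supported in a separated set $S$. Then $\nabla w=0$ on
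$$
Y=\Omega\setminus\bigcup_{x\in S}\{x,x-e_1,\dots,x-e_d\}.
$$
For $v\in\mathcal H$, let $\tilde v$ be obtained by replacing $v(x)$ with $v(x+e_1)$ for each $x\in S$. We claim that
$$
\mathrm{TV}(\tilde v)\le C\|v\|_Y. \tag{4.5}
$$
Call an edge $\{y,y+e_j\}$ admissible if $y\in Y$. Fix $x\in S$. The shell $\{y:|y-x|_\infty=2\}$ is connected by admissible edges, since $d\ge2$. A pixel with $|y-x|_\infty=1$ is joined to this shell by an admissible edge, namely by an outward step in a coordinate where it differs from $x$. Hence the oscillation of $v$ on $\{|y-x|_\infty=1\}$ is at most $C\|v\|_{Y\cap(x+[-2,2]^d)}$.

Up to a constant, this oscillation bounds $|\nabla\tilde v|$ at $x,x-e_1,\dots,x-e_d$. On $Y$ we have $\nabla\tilde v=\nabla v$. The cubes $x+[-2,2]^d$, $x\in S$, are disjoint, so (4.5) follows.

For $v_i=P_iw$ we have the identity
$$
v_i-\lambda_iw=\tilde v_i+\sum_{x\in S}\Bigl(\sum_{y\in S\setminus\{x\}}m^i_{xy}w(y)\Bigr)1_x .
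$$
By (4.5) and (4.2), $\sum_i\mathrm{TV}(\tilde v_i)\le C\beta\|w\|_2$.

For the second term we use decoupling, as in [4]. Let $S'$ be a uniformly random subset of $S$. The gradient of $w1_{S'}$ vanishes on $S\setminus S'$, so (4.2) gives
$$
\sum_i\sum_{x\in S}\Bigl|1_{S\setminus S'}(x)\sum_{y\in S'}m^i_{xy}w(y)\Bigr|\le\beta\|w\|_2 .
$$
The expression inside the modulus has expectation $\frac14\sum_{y\in S\setminus\{x\}}m^i_{xy}w(y)$. Jensen's inequality and (4.3) complete the proof. ∎

For $I\subset\{1,\dots,m\}$ put $P_I=\sum_{i\in I}P_i$ and $\lambda_I=\sum_{i\in I}\lambda_i$. By (4.4), the operator $K_Iw=P_Iw-\lambda_Iw$ satisfies
$$
\mathrm{TV}(K_Iw)\le C\beta\|w\|_2\qquad\text{on }\mathbb R^{\Omega^\circ}. \tag{4.6}
$$

### 4.2. Recovering the Subdomains.

Let $\Omega'=\{2,\dots,n-4\}^d$. We call $x\in\Omega'$ *regular* if $\sum_i|\lambda_i(x)|\le1.1$. Let $E_i$ be the set of regular pixels with $\lambda_i(x)>3/4$. These sets are disjoint.

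**PROPOSITION 4.3.** *All but $C\Gamma$ pixels of $\Omega'$ belong to $\bigcup_iE_i$. At most $C\Gamma$ grid edges join two different sets $E_i$.*

*Proof.* It suffices to count the exceptional pixels in one residue class. By (4.1) and (4.4),
$$
\sum_{x\in\Omega}\Bigl(\sum_i|\nabla(\lambda_iw)(x)|-|\nabla w(x)|\Bigr)\le C\beta\|w\|_2\qquad\text{on }\mathbb R^{\Omega^\circ}, \tag{4.7}
$$
and every term of the outer sum is non-negative.

If $S$ is a separated set of irregular pixels, (4.7) with $w=1_S$ and (4.3) give $0.1|S|\le C\beta|S|^{1/2}$. Hence $|S|\le C\beta^2$.

If $x$ and $x+e_j$ lie in different sets $E_i$, then $\sum_i|\nabla\lambda_i(x)|\ge0.4$. For a separated set $S$ of such pixels $x$, let $w$ be the characteristic function of $S+\{0,e_1,\dots,e_d\}$. On $S$ we have $\nabla w=0$ and $\nabla(\lambda_iw)=\nabla\lambda_i$. Again (4.7) gives $|S|\le C\beta^2$, which proves the assertion about edges.

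It remains to count the regular pixels outside $\bigcup_iE_i$. Fix $I$, and let $T$ be a separated set of regular pixels on which $\lambda_I(1-\lambda_I)\ge0.02$. We claim that
$$
|T|\le C\Gamma. \tag{4.8}
$$
For $w\in\mathbb R^T$, the relation $(\mathrm{Id}-P_I)P_Iw=0$ reads
$$
\lambda_I(1-\lambda_I)w=K_I(\lambda_Iw)-(\mathrm{Id}-P_I)K_Iw .
$$
We estimate the last term by applying (4.1) to $K_Iw$. With (4.3) and (4.6) this yields
$$
\|w\|_1\le C\beta\bigl(\|w\|_2+\|K_Iw\|_2\bigr). \tag{4.9}
$$
Consider the span of the right singular vectors of $K_I:\mathbb R^T\to\mathcal H$ with singular values greater than one. It is mapped injectively onto a space on which $\mathrm{TV}(v)\le C\beta\|v\|_2$. By Lemma 3.2 its dimension is at most $C\Gamma$.

So either (4.8) holds, or $\|K_Iw\|_2\le\|w\|_2$ on a subspace of dimension at least $|T|/2$. In the latter case (F2) provides a $w$ in this subspace with $\|w\|_1\ge|T|/2$ and $\|w\|_2\le|T|^{1/2}$. Then (4.9) gives $|T|\le C\beta^2$, and (4.8) holds as well.

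Now choose $I$ uniformly at random. A regular pixel $x\notin\bigcup_iE_i$ has $|\lambda_i(x)|\le3/4$ for all $i$, because the negative parts of the $\lambda_i(x)$ sum to at most $0.05$. Therefore
$$
\mathbb E\bigl[\lambda_I(x)(1-\lambda_I(x))\bigr]=\tfrac14\Bigl(1-\sum_i\lambda_i(x)^2\Bigr)\ge\tfrac14(1-0.825)>0.04 .
$$
This random variable never exceeds $1/4$, so it is at least $0.02$ with probability at least $0.08$. Averaging (4.8) over $I$ shows that there are at most $C\Gamma$ such pixels. ∎

*Proof of the lower bound in Theorem 2.1(i).* Let $I=\{i:|E_i|>k/\sqrt\theta\}$ and $E=\bigcup_{i\in I}E_i$. The rank of $P_I$ is at most $\sqrt\theta\,|E|$, so its kernel in $\mathbb R^E$ has dimension at least $(1-\sqrt\theta)|E|$. Since $\lambda_I\ge0.4$ on $E$, every $w$ in this kernel satisfies
$$
\mathrm{TV}(\lambda_Iw)=\mathrm{TV}(K_Iw)\le C\beta\|\lambda_Iw\|_2 .
$$
Lemma 3.2 gives $|E|\le C\Gamma$.

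By the edge-isoperimetric inequality [2], at least $\min\{|A|,|\Omega'\setminus A|\}^{1-1/d}$ edges join any $A\subset\Omega'$ to $\Omega'\setminus A$. For $i\notin I$ we have $|E_i|\le k/\sqrt\theta\le\sqrt\theta N$. Hence, for $n\ge n_0$, at least $c|E_i|k^{-1/d}$ edges leave $E_i$ within $\Omega'$. By Proposition 4.3 the total number of these edges is at most $C\Gamma$.

Adding up all pixels of $\Omega'$ and using $k^{1/d}\le n$, we obtain
$$
N/2\le|\Omega'|\le Ck^{1/d}\Gamma\le Ck^{1/d}\beta^2+Cn^{d-1}.
$$
For $n\ge n_0$ this gives $\beta^2\ge cNk^{-1/d}$, as required. ∎

## 5. The Lower Bound for Redundant Splittings.

We construct a random image $w$ which is rigid at a scale $L$. A function whose gradient is nearly aligned with that of $w$ must reproduce about $L^d$ independent random numbers. A subspace of smaller dimension is very unlikely to contain such a function. The combination of nets and small ball estimates for spread vectors which we use to show this comes from random matrix theory; see [19].

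Until the last paragraph of this section we assume $\alpha_1<1$. Put
$$
\gamma=\frac{1-\theta}4,\qquad\kappa=\frac{1-\alpha_1}4,\qquad\tau=\frac{\kappa}{6d}.
$$
Fix an odd integer $b\ge9/\gamma$. Let $L\le n$ be a positive multiple of $2b^2$, and put $s=L/b$.

### 5.1. The Random Image.

In the square $[0,L)^2\cap\mathbb Z^2$ we place two interlocking combs, of types $0$ and $1$. All intervals in their description are integer intervals.

- The *spines* are $[0,s)\times[0,L-b]$, of type $0$, and $[L-2s,L-s)\times[0,L-b]$, of type $1$.
- For $0\le r<s$, *tooth* $r$ has type $r\bmod2$. It is $[0,L-3s]\times\{rb\}$ for even $r$, and $[2s,L-s)\times\{rb\}$ for odd $r$.
- For $r\le s-2$, tooth $r$ carries *spurs* $\{a\}\times[rb,(r+1)b-2]$ of the same type, where $a\in2b\mathbb Z\cap[2s,L-3s]$.

Between consecutive spurs lie the *chambers*
$$
[a+2,a+2b-1]\times[rb+2,(r+1)b-1],\qquad a\in2b\mathbb Z\cap[2s,L-3s),\quad 0\le r\le s-2 .
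$$
They contain $(L-5s)(1-1/b)(L-b)(1-2/b)\ge(1-\gamma)L^2$ pixels in total.

We repeat this pattern in all squares $Lq+[0,L)^2$, $q\in\mathbb Z^2$, contained in $[0,n)^2$, and extend it constantly in $x_3,\dots,x_d$. For $\iota\in\{0,1\}$, let $F_\iota\subset\Omega$ be the union of the spines, teeth and spurs of type $\iota$. Put $F=F_0\cup F_1$ and $A_\iota=F_\iota+\{0,e_1,e_2\}$.

The sets $A_0$, $A_1$ and the chambers are mutually disjoint, and none of them meets $\{x_1=n-1\}$ or $\{x_2=n-1\}$. In local planar coordinates, the only edges between $A_0$ and $A_1$ join the tip $(a,(r+1)b-1)$ above a spur to the pixel $(a,(r+1)b)$ of the next tooth. Since $a$ is even and $b$ is odd, the endpoint in $A_1$ always has $x_1+x_2$ odd.

The *walls* of a chamber are the pixels immediately to its right and immediately above it. The right wall lies in one of $A_0,A_1$, and the upper wall lies in the other.

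The *cells* are the cubes $Q=Lq+[0,L)^d$, $q\in\mathbb Z^d$, contained in $\Omega$. Let $X$ be the set of chamber pixels which lie in a cell, and let $M=|X|$. Then
$$
|X\cap Q|\ge(1-\gamma)L^d\quad\text{for every cell }Q,\qquad M\ge2^{-d-1}N. \tag{5.1}
$$
Define $w_0=\iota$ on $A_\iota$. At all other pixels put
$$
w_0(x)=\begin{cases}2+(x_1\bmod2)&\text{if }x_1+x_2\text{ is odd},\\ -1-(x_1\bmod2)&\text{if }x_1+x_2\text{ is even}.\end{cases}
$$
With independent variables $\xi_x$, uniformly distributed on the real interval $[0,1]$, let
$$
w=w_0+\tau\sum_{x\in X}\xi_x1_x .
$$
Every realization has the following properties, where $\sigma(x)=(-1)^{x_1+x_2}$ and $G=6\sqrt d$.

**(W1)** $|w|\le4$ and $|\nabla w|\le G$ everywhere, $w=\iota$ on $A_\iota$, and $\nabla w=0$ on $F$.

**(W2)** $\sigma\,\partial_jw\ge0$ for $j=1,2$. Across an edge in direction $e_1$ or $e_2$ with an endpoint outside $A_0\cup A_1$, the value of $w$ changes by at least $1/2$.

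**(W3)** $|\partial_1w(x)-\partial_2w(x)|\ge1/2$ for $x\in X$.

To see (W3), note that $w_0(x+e_1)$ and $w_0(x+e_2)$ are different integers. If both pixels are in the chamber, their first coordinates have different parities. If exactly one is, only the other has a value in $\{0,1\}$. If neither is, they lie in walls of different types.

Define $p=\nabla w/|\nabla w|$ where $\nabla w\ne0$. Where $\nabla w(x)=0$, put $p(x)=(1-\kappa)\sigma(x)e_1$ if $x_1<n-1$, and $p(x)=0$ otherwise. Set $z=\nabla^*p$ and
$$
D(v)=\mathrm{TV}(v)-\langle z,v\rangle,\qquad\Theta(v)=\sum_{x\in X}\operatorname{dist}\bigl(\nabla v(x),\mathbb R\nabla w(x)\bigr).
$$
Then $D\ge0$ and $D(w)=0$. The seminorm $\Theta$ is bounded by $\|\cdot\|_X$.

**LEMMA 5.1.** *We have $|z(x)|\ge\alpha_1+2\kappa$ for all $x\in\Omega$. Moreover, for all $v\in\mathcal H$,*
$$
\kappa\|v\|_F\le D(v),\qquad\Theta(v)^2\le2D(v)\|v\|_X. \tag{5.2}
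$$

*Proof.* The quantity $D(v)$ is the sum of the non-negative terms $|\nabla v|-p\cdot\nabla v$. On $F$ such a term is at least $\kappa|\nabla v|$. On $X$ it equals $|\nabla v|(1-\cos\vartheta)\ge\frac12|\nabla v|\sin^2\vartheta$, where $\vartheta$ is the angle between $\nabla v$ and $\nabla w$. The Cauchy–Schwarz inequality gives (5.2).

By (W2), the four terms of $z(x)$ belonging to $j=1,2$ have the same sign or vanish. For $j\ge3$ we have $|p_j|\le2\tau$. Indeed, $|\partial_jw|\le\tau$, and $\partial_jw$ vanishes except at chamber pixels, where $|\partial_1w|\ge1/2$.

Unless $p(x)=0$, it follows that $|p_1(x)|+|p_2(x)|\ge1-\kappa-2d\tau$. If $p(x)=0$, then (W2) forces $x_1=x_2=n-1$, and then $|p_1(x-e_1)|=1$. In both cases
$$
|z(x)|\ge1-\kappa-6d\tau=\alpha_1+2\kappa .\qquad ∎
$$

### 5.2. Rigidity.

**PROPOSITION 5.2.** *For every $v\in\mathcal H$ there are numbers $c_Q$, one for each cell, such that*
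$$
\sum_Q\|v-c_Qw\|_{X\cap Q}\le C\bigl(L\|v\|_F+\Theta(v)\bigr). \tag{5.3}
$$

*Proof.* Fix $Q$. Let $S_\iota$ be its spine of type $\iota$, which is a $d$-dimensional box with sides at most $L$. Let $\bar v_\iota$ be the mean of $v$ on $S_\iota$. Put
$$
c_Q=\bar v_1-\bar v_0,\qquad\varrho=v-\bar v_0-c_Qw .
$$
Then $\varrho=v-\bar v_\iota$ on $A_\iota$, and $\nabla\varrho=\nabla v$ on $F$. The $\ell^1$ Poincaré inequality on a box gives
$$
\sum_{S_\iota}|\varrho|\le dL\|v\|_{S_\iota}.
$$
A tooth $T$ of type $\iota$, taken in one planar slice of $Q$, is a segment with $s=L/b$ pixels in $S_\iota$. For $y\in T$ we thus have
$$
|\varrho(y)|\le\|v\|_T+s^{-1}\sum_{T\cap S_\iota}|\varrho| .
$$
Summing over $y$, the teeth and the slices, we find that the sum of $|\varrho|$ over all teeth in $Q$ is at most $CL\|v\|_{F\cap Q}$. Each wall pixel either lies on a tooth, or is joined to one by fewer than $b$ vertical edges whose lower endpoints lie in a spur. Hence
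$$
\sum_{\text{walls in }Q}|\varrho|\le CL\|v\|_{F\cap Q}. \tag{5.4}
$$

For $x\in X\cap Q$ write $\nabla\varrho(x)=\lambda\nabla w(x)+q(x)$ with $q(x)\perp\nabla w(x)$. Then $|q(x)|$ is the term of $\Theta(v)$ at $x$. Subtracting the second component from the first gives
$$
\varrho(x+e_1)-\varrho(x+e_2)=\lambda\bigl(\partial_1w(x)-\partial_2w(x)\bigr)+q_1(x)-q_2(x).
$$
By (W3) this bounds $|\lambda|$, and hence $|\nabla\varrho(x)|$. Since $\varrho(x)=\varrho(x+e_1)-\partial_1\varrho(x)$, we obtain
$$
|\varrho(x)|+|\nabla\varrho(x)|\le C\bigl(|\varrho(x+e_1)|+|\varrho(x+e_2)|+|q(x)|\bigr).
$$
Every path from $x$ with steps $e_1$ or $e_2$ reaches a wall within $3b$ steps. We iterate the last inequality in each planar chamber and sum over the chambers. This gives
$$
\|\varrho\|_{X\cap Q}\le C\sum_{\text{walls in }Q}|\varrho|+C\sum_{X\cap Q}|q| .
$$
Now (5.3) follows from (5.4) by summation over $Q$. ∎

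### 5.3. Two Probability Estimates.

Let $\varepsilon=c_1/L$, where the constant $0<c_1\le\kappa/(2d)$ is chosen in the next proof. A subspace $V$ is called *good* if
$$
D(v)\ge\varepsilon\|v\|_X\qquad\text{for all }v\in V,
$$
and *bad* otherwise. This property depends on the realization of $w$.

**PROPOSITION 5.3.** *There are constants $c_1$ and $L_0$ such that, for $L\ge L_0$, every fixed subspace $V$ with $\dim V\le(1-3\gamma)L^d$ is bad with probability at most $L^{-\gamma L^d/4}$.*

*Proof.* Put $t=\lceil(1-2\gamma)L^d\rceil$, $\mu=\gamma/(4G)$ and $\eta=L^{-1/2}$. Consider the deterministic set
$$
\Sigma=\{v\in V:\ \|v\|_X=1,\ \ \|v\|_{X\setminus Y}\ge\mu\text{ whenever }|Y|<t\}.
$$

*Step 1. If $V$ is bad, then $\Theta(v)\le\eta$ for some $v\in\Sigma$.* Choose $v\in V$ with $\|v\|_X=1$ and $D(v)<\varepsilon$. By (5.2), $\Theta(v)\le\sqrt{2c_1/L}\le\eta$, and the right-hand side of (5.3) is at most $\nu:=C\sqrt{c_1}$. Consequently
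$$
1\le GL^d\sum_Q|c_Q|+\nu .
$$
By (5.1), a set $Y$ with $|Y|<t$ misses at least $\gamma L^d$ pixels of each $X\cap Q$. Since $|\nabla w|\ge1/2$ on $X$,
$$
\|v\|_{X\setminus Y}\ge\frac{\gamma L^d}2\sum_Q|c_Q|-\nu\ge\frac{\gamma(1-\nu)}{2G}-\nu\ge\mu
$$
if $c_1$ is small enough. Thus $v\in\Sigma$.

*Step 2. For fixed $v\in\Sigma$ we have $\mathbb P(\Theta(v)\le2\eta)\le(C\eta)^t$.* Write $\Theta(v)=\sum a_xZ_x$. Here the sum runs over the $x\in X$ with $a_x:=|\nabla v(x)|>0$, and $Z_x$ is the sine of the angle between $\nabla v(x)$ and $\nabla w(x)$. Reveal the variables $\xi_x$ in order of non-increasing $x_1+\dots+x_d$. Then $Z_x$ depends only on $\xi_x$ and on variables revealed earlier.

Fix these earlier variables. Suppose that two values $\xi,\xi'$ of $\xi_x$ both give $Z_x\le y$, and let $U,U'$ be the corresponding values of $\nabla w(x)$. The sine of the angle between $U$ and $U'$ is at most $2y$. Changing $\xi_x$ shifts the first two components of the gradient by the same amount. So (W3) yields
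$$
\tfrac\tau2|\xi-\xi'|\le|U_1U_2'-U_2U_1'|\le2yG^2 .
$$
Hence the conditional probability of $Z_x\le y$ is at most $Cy$.

We compare $Z_x$ with a uniform variable and use $(1-e^{-y})/y\le(1+y/2)^{-1}$. For $\omega>0$, the conditional expectation of $e^{-\omega a_xZ_x}$ is then at most $(1+c\omega a_x)^{-1}$. Therefore
$$
\mathbb E\,e^{-\omega\Theta(v)}\le\prod_x(1+c\omega a_x)^{-1}.
$$
Since $v\in\Sigma$, the sum of $a_{x^1}\cdots a_{x^t}$ over ordered $t$-tuples of distinct pixels is at least $\mu^t$. It follows that $\prod_x(1+c\omega a_x)\ge(c\omega\mu)^t/t!$. Markov's inequality with $\omega=t/\eta$ proves the claim.

*Step 3.* By (F1), $\Sigma$ contains an $\eta$-net for $\|\cdot\|_X$ with at most $(3/\eta)^{\dim V}$ points. If $V$ is bad, then $\Theta\le2\eta$ at one of them by Step 1. The probability of this event is at most
$$
(3/\eta)^{\dim V}(C\eta)^t\le\bigl(CL^{-\gamma/2}\bigr)^{L^d},
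$$
which proves the assertion for large $L$. ∎

The number of subspaces may be too large for all of them to be good. The following estimate lets us treat the bad ones together.

**LEMMA 5.4.** *If $W$ is a fixed subspace with $\dim W\le M/2$ and $0<\eta_0\le1$, then*
$$
\mathbb P\Bigl(\inf_{v\in W}\|w-v\|_X<\eta_0M\Bigr)\le(C\sqrt{\eta_0})^M .
$$

*Proof.* Only vectors with $\|v\|_X\le(G+1)M$ matter. By (F1) they have an $\eta_0M$-net of at most $(C/\eta_0)^{M/2}$ points.

The affine map $\xi\mapsto(\partial_1w(x))_{x\in X}$ is triangular with diagonal $-\tau$, so this random vector has density at most $\tau^{-M}$. For a fixed net point $v$, the event $\|w-v\|_X\le2\eta_0M$ confines the vector to an $\ell^1$-ball of volume $(4\eta_0M)^M/M!\le(4e\eta_0)^M$. A union bound finishes the proof. ∎

### 5.4. Construction of the Data.

*Proof of Theorem 2.2.* Let $L$ be the largest multiple of $2b^2$ not exceeding $\min\{n,C_0(k+\Lambda)^{1/d}\}$. For sufficiently large constants $C_0$ and $n_0$,
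$$
L\ge L_0,\qquad k\le(1-3\gamma)L^d,\qquad L^{\gamma L^d/4}\ge2^{d+3}R^2. \tag{5.5}
$$
If the minimum is $n$, this follows from $L\ge n-2b^2$, $k\le(1-4\gamma)N$ and $R\le2^N$. Otherwise $L^d\ge C_1(k+\Lambda)$ with $C_1=(C_0/2)^d$, and $L^{\gamma L^d/4}\ge(C_1\Lambda)^{2\Lambda}\ge C_1^2R^2$.

By Proposition 5.3, (5.5) and (5.1), the expected sum of the dimensions of the bad $V_i$ is at most $M/(4R)$. With probability at least $1/2$ this sum is at most $M/(2R)$. In that event there are at most $N/R$ bad subspaces, and their span $W$ has dimension at most $M/2$.

Since $m\le RN$, the number of subfamilies with at most $N/R$ members is
$$
\sum_{j\le N/R}\binom mj\le R^{2N/R}(1+R^{-2})^m\le e^{2N}.
$$
We apply Lemma 5.4 to each of these subfamilies whose span has dimension at most $M/2$. By (5.1) there is a constant $\eta_0>0$ with $e^{2N}(C\sqrt{\eta_0})^M<1/2$. Hence there is a realization of $w$ for which the span $W$ of the bad subspaces satisfies
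$$
\inf_{v\in W}\|w-v\|_X\ge\eta_0M .
$$
We fix this realization. The Hahn–Banach theorem provides $\phi\in\mathcal H$ with
$$
\phi\perp W,\qquad|\langle\phi,v\rangle|\le\|v\|_X\ \text{ for all }v,\qquad\langle\phi,w\rangle\ge\eta_0M .
$$
Testing with $1_x$ gives $\|\phi\|_\infty\le2d$.

Put $f=z+\varepsilon\phi$. The inequality $\varepsilon\langle\phi,v\rangle\le D(v)$ holds on the good subspaces by definition. It holds on the bad ones because its left-hand side vanishes there. Thus $f$ satisfies (3.3), while
$$
\langle f,w\rangle-\mathrm{TV}(w)=\varepsilon\langle\phi,w\rangle\ge cN/L. \tag{5.6}
$$
By Lemma 5.1 and $2d\varepsilon\le\kappa$, we have $\alpha_1+\kappa\le|f|\le d+\sqrt d+\kappa\le2d$. Define
$$
g=\frac{f-\alpha_1\operatorname{sign}f}{2\alpha_2},\qquad\text{so that}\qquad\frac{\kappa}{2\alpha_2}\le|g|\le\frac d{\alpha_2}.
$$
For $g_1=g_2=g$, the data-fidelity in (2.1) is differentiable at $0$ with gradient $-f$. By convexity $J(v)\ge J(0)-\langle f,v\rangle+\mathrm{TV}(v)$, so $0$ is a fixed point by (3.3).

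Optimality of $u^*$ gives a function $\psi$, with $\psi(x)\in\partial|\cdot|(g(x)-u^*(x))$, such that
$$
f-\alpha_1(\operatorname{sign}g-\psi)-2\alpha_2u^*\in\partial\mathrm{TV}(u^*).
$$
The function $\psi$ can differ from $\operatorname{sign}g$ only where $|u^*|\ge|g|$. Therefore $|\operatorname{sign}g-\psi|\le4\alpha_2|u^*|/\kappa$ everywhere. Testing with $w$ and using (5.6), we conclude that
$$
cN/L\le\|w\|_\infty\,(2+4/\kappa)\,\alpha_2\|u^*\|_1 .
$$
Since $L\le C_0(k+\Lambda)^{1/d}$, the theorem follows. ∎

*Proof of the lower bound in Theorem 2.1(ii).* Take the functions $f$ and $w$ constructed above for $\alpha_1=0$. Properties (3.3) and (5.6) do not involve $\alpha_1$. For any $\alpha_1\ge0$, Lemma 3.1 and $\|w\|_2\le4\sqrt N$ give data for which $0$ is a fixed point and $N^{-1/2}\|u^*\|_2\ge c/(\alpha_2L)$. ∎

## 6. Application to Domain Decomposition.

We obtain the upper bounds by gluing local subgradients. Partitions of unity for dual fields are standard in dual domain decomposition, where they lead to similar overlap-dependent terms [6, 16].

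For integers $1\le\delta\le L$ and $q\in\mathbb Z^d$ let
$$
\chi_q(x)=\prod_{j=1}^d\frac1\delta\,\#\bigl\{t\in\{0,\dots,\delta-1\}:\lfloor(x_j+t)/L\rfloor=q_j\bigr\}.
$$
These functions form a partition of unity on $\Omega$. Their supports $\Omega_q\subset\Omega$ are boxes, of which we keep the non-empty ones. They satisfy
$$
|\Omega_q|\le(L+\delta-1)^d,\qquad\sum_q|\Omega_q|\le\Bigl(1+\frac{\delta-1}L\Bigr)^dN. \tag{6.1}
$$

**PROPOSITION 6.1.** *Suppose that for each $q$ there is $\zeta^q\in\partial J(u)$ with $|\zeta^q|\le\omega$ on $\Omega_q$. Then*
$$
N^{-1/2}\|u-u^*\|_2\le\frac1{\alpha_2}\Bigl(\frac\omega2+\frac d{\sqrt{\delta L}}\Bigr).
$$

*Proof.* Represent $\zeta^q$ by $(\psi^q,p^q)$ as in (3.1). The constraints in (3.1) are pointwise and convex. Hence $(\sum_q\chi_q\psi^q,\sum_q\chi_qp^q)$ represents some $\zeta\in\partial J(u)$, and
$$
\zeta(x)=\sum_q\chi_q(x)\zeta^q(x)+\sum_{j:\,x_j\ge1}\sum_q\bigl(\chi_q(x-e_j)-\chi_q(x)\bigr)p^q_j(x-e_j).
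$$
The first sum is at most $\omega$ in modulus. For each $j$, the last sum over $q$ is at most $2/\delta$ in modulus. It vanishes unless $(x_j-1)\bmod L\ge L-\delta$, which holds for at most $N\delta/L$ pixels with $x_j\ge1$. So $N^{-1/2}\|\zeta\|_2\le\omega+2d/\sqrt{\delta L}$, and (3.2) applies. ∎

*Proof of the upper bounds in Theorem 2.1.* At a fixed point for the spaces $\mathbb R^{\Omega_q}$, the hypothesis of Proposition 6.1 holds with $\omega=0$. The choice $\delta=1$, $L=\lfloor k^{1/d}\rfloor$ proves (i).

For (ii) take $\delta=1+\lfloor L/(2d)\rfloor$. By (6.1), $|\Omega_q|\le2L^d$ and $\sum_q|\Omega_q|\le2N$. For $L=1$ the boxes are single pixels. Thus $L=\max\{1,\lfloor(k/2)^{1/d}\rfloor\}$ gives a $(k,2)$-splitting with error at most $C\alpha_2^{-1}k^{-1/d}$.

It remains to achieve the error $C\alpha_2^{-1}\Lambda^{-1/d}$ when $\Lambda\ge3$. Take $L=\lfloor(\Lambda/3)^{1/d}\rfloor$, with $\delta$ as before. We use the lines spanned by the functions $1_x$, and by the elements of a $1/L$-net of the $\ell^1$ unit sphere of each $\mathbb R^{\Omega_q}$. By (F1) their number is at most
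$$
N+2N(3L)^{2L^d}\le N(3L)^{3L^d}\le RN .
$$
Let $u$ be a fixed point for these lines. For every $x$, some element of $\partial J(u)$ vanishes at $x$. By (3.1), any two elements of $\partial J(u)$ differ by at most $B=2\alpha_1+4d$ in the supremum norm. So all of them are bounded by $B$, and the directional derivative $J'(u;\cdot)$ is $B$-Lipschitz for $\|\cdot\|_1$.

This derivative is non-negative on the nets. Hence $J'(u;v)\ge-B\|v\|_1/L$ on $\mathbb R^{\Omega_q}$, which means that $v=0$ minimizes $J(u+v)+B\|v\|_1/L$ on that space. By the sum rule, the hypothesis of Proposition 6.1 holds with $\omega=B/L$. The better of the two constructions proves (ii). ∎

**REMARK 6.2 (The resolution effect).** Keep $\alpha_1,\alpha_2$ fixed in pixel units, and split $\Omega$ into $\Omega_1=\{x_1<\lfloor n/2\rfloor\}$ and its complement $\Omega_2$. At a fixed point, gluing as above with $\chi_i=1_{\Omega_i}$ gives a subgradient which is supported in the layer $\{x_1=\lfloor n/2\rfloor\}$ and bounded by $2$. It is orthogonal to $\mathbb R^{\Omega_1}$. Hence the minimal multiplier $\hat\eta$ of [11, Theorem 4.10] satisfies
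$$
N^{-1/2}\|\hat\eta\|_2\le2n^{-1/2}.
$$
For denoising, this proves a decay with the resolution of the kind observed in [11]. By (3.2) and Theorem 2.1(i), no direct splitting into subspaces of dimension at most $\theta N$ improves the worst-case exponent $1/2$.

## 7. Conclusion.

We have determined the optimal worst-case accuracy of primal subspace correction with fixed subspaces for the denoising functional (2.1), for $k\le\theta N$ and for $R=1$ or $2\le R\le2^N$. Non-overlapping boxes are optimal among direct splittings. Overlapping boxes are optimal as long as $R\le k^k$, and for larger $R$ the optimal order is attained by one-dimensional subspaces.

We have not determined the transition between the two exponents as $R$ decreases to one. We also do not know whether the lower bound for direct splittings persists for data bounded by $C/\alpha_2$, as the lower bound for redundant splittings does when $\alpha_1<1$.

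## Appendix A. Proof of Lemma 3.2.

We use the following theorem of Cohen, DeVore, Petrushev and Xu [7, Theorem 8.1]. If $f\in BV((0,1)^2)$ has mean zero and $t>0$, then at most $C|Df|((0,1)^2)/t$ of its coefficients in the orthonormal Haar basis exceed $t$ in modulus.

Let $W_0\subset W$ consist of the functions with mean zero on each of the $n^{d-2}$ slices in the $(x_1,x_2)$-directions. Then $j:=\dim W_0\ge\dim W-n^{d-2}$, and we may assume $j\ge1$.

Identify each slice of $v\in W_0$ with the function on $(0,1)^2$ taking the values $nv(x)$ on squares of side $1/n$. Its $L^2$ norm is the $\ell^2$ norm of the slice. Its variation is the sum of $|\partial_1v|+|\partial_2v|$ over the slice. Collect the Haar coefficients of all slices in one sequence $(\hat v_\nu)$. Then
$$
\sum_\nu\hat v_\nu^2=\|v\|_2^2,\qquad\#\{\nu:|\hat v_\nu|>t\}\le C\,\mathrm{TV}(v)/t .
$$
By (F2) there is $v\in W_0$ with $\sup_\nu|\hat v_\nu|=1$ and at least $j$ coefficients of modulus one. For this $v$ we have $j\le C\,\mathrm{TV}(v)$ and
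$$
\|v\|_2^2=\int_0^12t\,\#\{\nu:|\hat v_\nu|>t\}\,dt\le C\,\mathrm{TV}(v).
$$
Hence $\mathrm{TV}(v)^2\le B^2\|v\|_2^2\le CB^2\,\mathrm{TV}(v)$, and therefore $j\le CB^2$. ∎
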